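# Surrogate Duality over Nonconvex Sets and a Converse of the S-Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract** Surrogate duality was introduced for nonconvex problems, but its closed cone characterization assumes a convex ground set. We study affine objectives and $m$ affine constraints over a possibly nonconvex set $C$ with affine hull $\mathbb R^N$. This covers every finite-dimensional linear class of nonlinear programs. For $m,N\ge2$, surrogate duality holds for all strictly feasible problems if and only if Lagrange duality does. If $C$ is a compact connected smooth submanifold of a sphere, both are equivalent to a pointwise second-order condition. We then prove a converse of the S-lemma. If $C$ is closed and is a smooth $n$-manifold near an exposed point of its closed convex hull, then Lagrange duality for all strictly feasible problems with $m\ge1$ constraints forces $N\le n(n+m+2)/(2m)$. For $n>m$, equality requires $m\in\{1,2,4\}$ or $(m,n)=(8,16)$. The compact connected manifolds attaining it are exactly the projective images of the sets of rank-one Hermitian projections over the reals, complex numbers, quaternions and octonions.

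**Keywords** nonconvex programming · surrogate duality · constraint qualification · S-lemma · Jordan algebra

**Mathematics Subject Classification** 90C26 · 90C46 · 52A20 · 53C42

## 1 Introduction

Surrogate duality merges the constraints of a problem into one nonnegative combination. It began in zero-one programming [2] and was developed for nonlinear and quasiconvex problems in [3–5]. Suzuki and Kuroiwa [1] found its weakest constraint qualification, S-CCCQ, for convex constraints over a convex ground set. It is natural to ask for which nonconvex ground sets their characterization survives.

The best-known nonconvex class with strong duality is the quadratic one. The S-lemma allows one constraint for real quadratic functions [6]. Two constraints are allowed in the complex case [7], and there are analogues for Euclidean Jordan algebras [8]. Topological sufficient conditions for such hidden convexity are given in [9, 10]. These results do not say whether a richer class of functions could have the same duality.

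To treat all classes at once, let $1,\phi_1,\dots,\phi_N$ be a basis of a space of functions, and let $C$ be the image of $(\phi_1,\dots,\phi_N)$. Programs with data in this space become programs with affine data over $C$. We prove three results about duality for all strictly feasible problems with $m$ constraints.

- For $m,N\ge2$, surrogate and Lagrange duality hold over the same sets $C$. The compact ones are exactly those over which S-CCCQ remains necessary and sufficient for affine data (Theorem 3.1).
- For $m\ge2$ and a compact connected submanifold of a sphere, duality holds if and only if a least eigenvalue has multiplicity at least $m$ at every point. Thus a local test decides global duality (Theorem 4.1).
- If $C$ is closed and smooth near an exposed point of its closed convex hull, its dimension $n$ bounds the size $N$ of the class. For $n>m$, only classes that are Hermitian quadratic on an open set, up to coordinates and a common positive factor, attain the bound (Theorem 5.1).

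The closest earlier work is in differential geometry. Kuiper [11] and Little and Pohl [12] proved the case $m=1$ of Theorem 5.1 for compact manifolds under a stronger hypothesis, the two-piece property. Section 6 gives the comparison and credits the ideas we borrow.

Section 2 fixes notation. Sections 3, 4 and 5 prove the three results, and Section 7 summarizes them.

## 2 Preliminaries

Let $C\subset\mathbb R^N$ have affine hull $\mathbb R^N$, and let $V$ be the space of affine functions on $\mathbb R^N$. Put
$$V_+:=\{f\in V\mid f\ge0\text{ on }C\},\qquad Z(f):=\{x\in C\mid f(x)=0\}.$$

Let $g:\mathbb R^N\to\mathbb R^m$ be affine, $K$ a closed convex cone with positive polar $K^+$, and $A:=C\cap g^{-1}(-K)\neq\emptyset$. We call $\lambda\in K^+$ a *Lagrange multiplier* for $f\in V$ iff $\inf_Af=\inf_C(f+\lambda\circ g)$. We call it a *surrogate multiplier* iff
$$\inf_A f=\inf\{f(x)\mid x\in C,\ \lambda\circ g(x)\le0\}.$$
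A *Slater problem* is a pair $(f,g)$, with $K=\mathbb R^m_+$, such that all components of $g$ are negative at some point of $C$. The system satisfies S-CCCQ iff
$$\bigcup_{\lambda\in K^+}\operatorname{cl}\big[\operatorname{cone}\operatorname{epi}(\lambda\circ g)^*+\operatorname{epi}\delta_C^*\big]$$
is closed. Here $*$ denotes the Fenchel conjugate and $\delta_C$ the indicator function. The following is a special case of the main theorem of [1].

**Theorem 2.1** [1] *If $C$ is closed and convex, then S-CCCQ holds if and only if every $f\in V$ has a surrogate multiplier.*

Smooth means $C^\infty$. Submanifolds are smooth, embedded, without boundary, and of positive dimension. Suppose that $C$ is an $n$-dimensional submanifold near $x$. Let $V_x$ be the space of $f\in V$ whose restriction to $C$ has zero value and zero differential at $x$. Then $\dim V_x=N-n$. Each $f\in V_x$ has a Hessian $H_xf$ on the tangent space, and we put $\mathcal H_x:=\{H_xf\mid f\in V_x\}$.

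Near $x$, the set $C$ is a graph over its tangent space. Hence it has a chart $u$, centered at $x$, whose coordinate functions belong to $V$. We call this a *linear chart*, identify points with their coordinates, and write $D^kf$ for the derivatives of $f|_C$. For $f\in V$ and $y$ in the chart,
$$f_y:=f-f(y)-Df(y)(u-y)$$
belongs to $V_y$, and $H_yf_y=D^2f(y)$.

Let $\mathbb F$ be $\mathbb R,\mathbb C,\mathbb H$ or $\mathbb O$, of real dimension $d$. Let $r\ge2$, with $r=2$ if $\mathbb F=\mathbb O$. A *Hermitian form* on $\mathbb F^r$ is a function
$$\sum_i\alpha_i|z_i|^2+\sum_{i<j}\langle z_i,a_{ij}z_j\rangle,\qquad\alpha_i\in\mathbb R,\ a_{ij}\in\mathbb F.$$
Let $\mathcal Q$ be the span of these forms and the real affine functions.

Let $\mathbb{FP}^r$ be the set of primitive idempotents, or rank-one projections, in the Jordan algebra of Hermitian matrices of order $r+1$ over $\mathbb F$. We use the following standard facts [13].

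- It is a compact connected analytic manifold of dimension $n=rd$, on which the automorphism group acts transitively.
- Its affine hull has dimension $N=n(n+d+2)/(2d)$.
- Each face of its convex hull is a point or has dimension at least $d+1$.
- The matrices $(z_i\bar z_j)_{i,j=0}^r/(1+|z|^2)$, with $z_0=1$ and $z\in\mathbb F^r$, form a chart. In it, the affine functions are $q/(1+|z|^2)$ with $q\in\mathcal Q$.

A *standard manifold* is the image of $\mathbb{FP}^r$ under a projective transformation of the projective completion of $\mathbb R^N$.

## 3 Necessary and Sufficient Qualification for a Nonconvex Ground Set

We begin with a condition on $C$ alone.

**Definition 3.1** A set $C$ satisfies the *hull constraint qualification of order $m$* ($m$-HCQ) iff any $m+1$ affine functions that are all negative at some point of $\operatorname{conv}C$ are all negative at some point of $C$.

By [14, Theorem 21.1], this means that whenever $\max_{0\le i\le m}f_i\ge0$ on $C$, some convex combination of the $f_i$ is nonnegative on $C$. Hence $m$-HCQ is preserved by taking closures, and by projective transformations whose denominator is positive on $C$.

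**Proposition 3.1** *Let $C$ be compact and satisfy $m$-HCQ.*

*(i) For $w\in\operatorname{conv}C$, $f\in V$ and affine $G:\mathbb R^N\to\mathbb R^m$, there is $y\in C$ with $G(y)=G(w)$ and $f(y)\le f(w)$.*

*(ii) For $f\in V_+$, the set $Z(f)$ satisfies $m$-HCQ.*

*Proof* (i) Choose $a_0,\dots,a_m\in\mathbb R^m$ with $\max_i\langle a_i,t\rangle\ge|t|$ for all $t$. The functions $f-f(w)+k\langle a_i,G-G(w)\rangle-1/k$ are negative at $w$. So there are $y_k\in C$ with
$$f(y_k)+k|G(y_k)-G(w)|<f(w)+1/k.$$
Take a cluster point of $(y_k)$.

(ii) Suppose that $f_0,\dots,f_m$ are less than $-\delta<0$ at a point of $\operatorname{conv}Z(f)$. There are $y_k\in C$ at which all $f_i+\delta+kf$ are negative. A cluster point lies in $Z(f)$ and satisfies $f_i\le-\delta$ for all $i$. □

**Theorem 3.1** *Let $m,N\ge2$. The following statements are equivalent:*

*(i) $C$ satisfies $m$-HCQ;*

*(ii) every Slater problem with $m$ constraints has a Lagrange multiplier;*

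*(iii) every Slater problem with $m$ constraints has a surrogate multiplier.*

*For compact $C$, they are also equivalent to:*

*(iv) for every affine $g:\mathbb R^N\to\mathbb R^m$ and closed convex cone $K$ with $A\ne\emptyset$, S-CCCQ holds if and only if every $f\in V$ has a surrogate multiplier.*

*Statements (i) and (ii) are equivalent for $m=1$ as well.*

*Proof* Assume (i), and put $\alpha:=\inf_Af$. If $\alpha=-\infty$, take $\lambda=0$. Otherwise some convex combination of $f-\alpha,g_1,\dots,g_m$ is nonnegative on $C$. The Slater point makes its first coefficient positive, which gives (ii). Weak duality shows that (ii) implies (iii).

Assume (iii). It also holds with fewer constraints, since constraints may be repeated. We first show that the image $S$ of $C$ under a linear surjection onto $\mathbb R^2$ has convex closure.

Otherwise, some $w\notin\operatorname{cl}S$ lies between points $p,q\in S$. As $S$ is not contained in a line, there are affine coordinates $(s,t)$ in which $w=(0,0)$, the points $p,q$ lie on $t=0$, and $(0,1)\in S$. Minimize $t$ subject to $s-t\le0$ and $-s-t\le0$. This is a Slater problem, and its value is positive because $w\notin\operatorname{cl}S$. Every surrogate constraint holds at $w$, hence at $p$ or $q$. So every surrogate value is at most $0$, a contradiction. In particular, $1$-HCQ holds.

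Now let $2\le j\le m$ and assume $(j-1)$-HCQ. Suppose that $f_0,\dots,f_j$ are all negative at $w\in\operatorname{conv}C$ but at no point of $C$. For small $\delta>0$, the functions $g_i:=f_i+\delta$, $1\le i\le j$, are negative at $w$ and at a common point of $C$. The Slater problem $(f_0,g)$ has value at least $0$. For any $\lambda\ge0$, however, $1$-HCQ gives a point of $C$ with $\lambda\circ g\le0$ and $f_0<f_0(w)/2<0$. This contradicts (iii), so (i) follows by induction.

If $1$-HCQ fails, the same construction gives a Slater problem $(f_0,g_1)$ of value at least $0$. A Lagrange multiplier would make $f_0+\lambda g_1$ nonnegative on $C$, hence at $w$, which is impossible. This settles $m=1$.

Finally, let $C$ be compact. Replacing $C$ by $\operatorname{conv}C$ does not change S-CCCQ. Under (i), it changes neither primal nor surrogate values, by Proposition 3.1 (i). So Theorem 2.1 gives (iv). Conversely, Slater problems over $\operatorname{conv}C$ have surrogate multipliers, so their constraints satisfy S-CCCQ by Theorem 2.1. Hence (iv) implies (iii). □

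## 4 Necessary and Sufficient Second-Order Qualification

We now replace $m$-HCQ by a condition that can be tested one point at a time.

**Definition 4.1** A linear space of symmetric bilinear forms is *$m$-fold* iff it contains a positive definite form and each singular positive semidefinite member has nullity at least $m$. A submanifold $C$ satisfies the *second-order constraint qualification of order $m$* ($m$-SOCQ) iff $\mathcal H_x$ is $m$-fold for every $x\in C$.

If a positive definite member is used as the inner product, being $m$-fold means that the least eigenvalue of every member has multiplicity at least $m$.

Call $x\in C$ *elliptic* iff $C$ is a submanifold near $x$ and some $h\in V_+$ has $Z(h)=\{x\}$ and $H_xh\succ0$. Every point of a submanifold of a sphere is elliptic, since $|y-x|^2$ is an affine function of $y$ on the sphere.

We need one identity. In a linear chart, let $D^2h\succ0$, and let $\mu(y)$ be the least eigenvalue of $D^2f(y)$ relative to $D^2h(y)$. If its multiplicity is constant, then $\mu$ and its eigenspace $E(y)$ are smooth. Differentiating $(D^2f-\mu D^2h)(v,v')=0$ for sections $v,v'$ of $E$ gives, for every vector $w$,
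$$(D^3f-\mu D^3h)(w,v,v')=(\partial_w\mu)\,D^2h(v,v').\tag{1}$$

**Proposition 4.1** *Let $C$ be compact and satisfy $m$-HCQ, with $m\ge1$. Let $U$ be the set of elliptic points at which $C$ has dimension $n$. Then $U$ is open in $C$, and for $x\in U$:*

*(i) $H_x$ is injective, and $f\in V_x$ belongs to $V_+$ if and only if $H_xf\succeq0$;*

*(ii) $\mathcal H_x$ is $m$-fold;*

*(iii) if $f\in V_x\cap V_+$ and $H_xf$ has nullity $m$, then each vector of $\ker H_xf$ is the velocity at $x$ of a smooth curve in $Z(f)$.*

*Proof* Let $h$ witness that $x$ is elliptic. It is strongly convex on a ball of a linear chart, and bounded away from zero on the rest of $C$. Hence $h_y$ witnesses that $y$ is elliptic for $y$ near $x$, and $U$ is open.

We claim that
$$f\in V_x\cap V_+,\quad Z(f)\ne\{x\}\quad\Longrightarrow\quad\dim\ker H_xf\ge m.\tag{2}$$
Put $\Phi:=\operatorname{conv}Z(f)$. Since $h$ is not constant on $\Phi$, there is an affine map $G=(h,g_2,\dots,g_m)$ of rank $\min\{m,\dim\Phi\}$ on $\operatorname{aff}\Phi$. By Proposition 3.1 (i), $G(Z(f))=G(\Phi)$.

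If $\dim\Phi\le m$, then $G$ is injective on $\Phi$, so $\Phi\subset C$. Then $C$ contains a segment from $x$ along which $h$ grows linearly, contrary to $h\in V_x$. Thus $\dim\Phi>m$, and $G(Z(f)\cap\{h<\varepsilon\})$ has nonempty interior in $\mathbb R^m$ for each $\varepsilon>0$.

Put $E:=\ker H_xf$. For small $\varepsilon$, the set $Z(f)\cap\{h<\varepsilon\}$ lies in
$$\Sigma_f:=\{y\text{ near }x\mid Df(y)\text{ vanishes on }E^\perp\}.\tag{3}$$
By the implicit function theorem, this is a manifold of dimension $\dim E$. Its smooth image has positive measure in $\mathbb R^m$, so $\dim E\ge m$. This proves (2).

(i) Let $f\in V_x$ have $H_xf\succ0$. The set of $t\in[0,1]$ such that $(1-t)h+tf>0$ on $C\setminus\{x\}$ contains $0$. It is open by compactness and the definiteness of the Hessians, and closed by (2). Hence $f\in V_+$. The semidefinite case follows by a limit, and the converse is clear. If $H_xf=0$, then $\pm f\in V_+$, so $f=0$.

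(ii), (iii) Let $e$ be the least nullity of a singular $H_xf$, over all $x\in U$ and $f\in V_x\cap V_+$. Take any pair $(x,f)$ attaining $e$. Near $x$, the multiplicity of $\mu(y)$ is at most $e$ by continuity and at least $e$ by minimality. So (1) applies.

By (i), $f_y-\mu(y)h_y\in V_+$. Along the coordinate line through $y$ in a direction $v\in E(y)$, this nonnegative function vanishes together with its first two derivatives. Its third derivative therefore vanishes, and (1) gives $\partial_v\mu=0$.

Let $\gamma$ be an integral curve through $x$ of a section of $E$. Then $\mu=0$ along $\gamma$, so $D^2f(\dot\gamma,\cdot)=0$. Hence $Df$ and $f$ vanish along $\gamma$. By (2), $e\ge m$. This proves (ii), and also (iii), where $e=m$. □

**Theorem 4.1** *Let $m\ge2$, and let $C$ be a compact connected submanifold all of whose points are elliptic, for example a submanifold of a sphere. The following statements are equivalent:*

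*(i) $C$ satisfies $m$-SOCQ;*

*(ii) $C$ satisfies $m$-HCQ;*

*(iii) every Slater problem with $m$ constraints has a surrogate multiplier.*

*Proof* By Theorem 3.1 and Proposition 4.1, it remains to derive (ii) from (i).

Let $\mathcal N$ be the $N$-dimensional manifold of pairs $(x,\xi)$ with $\xi$ normal to $C$ at $x$, and put $\pi(x,\xi):=\xi$. The kernel of $d\pi$ consists of the pairs $(v,0)$ with $v$ in the kernel of the Hessian of $\langle\xi,\cdot\rangle$ at $x$. Let $\mathcal N_+$ be the set where this Hessian is positive definite, and $\mathcal N_0$ the set where it is singular and positive semidefinite. The set $\mathcal N_+$ is open with nonempty convex fibers, hence connected. The set $\Delta:=\pi(\mathcal N_0)$ is closed.

We show that $\Delta$ has Hausdorff dimension at most $N-m-1$. A smooth map sends the set where its rank is at most $k$ to a set of Hausdorff dimension at most $k$ [15, 3.4.3]. This handles the points of $\mathcal N_0$ with nullity greater than $m$.

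Near a point with nullity $m$, take a linear chart and $h$ with $D^2h\succ0$. By (i), the least relative eigenvalue $\mu(y,\xi)$ has constant multiplicity $m$. Adding a multiple of $h_y$ shifts $\mu$ by that multiple, so $\mathcal N_0=\{\mu=0\}$ is locally a smooth hypersurface of $\mathcal N$. Let $w\in E$. Since $m\ge2$, there is a nonzero $v\in E$ with $D^2h(v,w)=0$. The symmetry of the left side of (1) gives
$$(\partial_w\mu)D^2h(v,v)=(\partial_v\mu)D^2h(w,v)=0.$$
So $\ker d\pi$ is tangent to $\mathcal N_0$, and $\pi|_{\mathcal N_0}$ has rank $N-1-m$ there. The dimension estimate follows.

Consequently, almost every translate of a compact polyhedron of dimension at most $m$ misses $\Delta$. Applied to segments in the local charts given by $\pi$, this shows that $\mathcal N_+\setminus\pi^{-1}(\Delta)$ is connected. Applied to segments and polyhedral discs, it shows that $\mathbb R^N\setminus\Delta$ is simply connected. The map
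$$\pi:\mathcal N_+\setminus\pi^{-1}(\Delta)\to\mathbb R^N\setminus\Delta$$
is a local diffeomorphism. It is proper because $C$ is compact and $\mathcal N_+\cup\mathcal N_0$ is closed. Hence it is a covering, and it has one sheet. Thus every affine function with gradient outside $\Delta$ has a unique minimizer on $C$, and so on $\operatorname{conv}C$.

Let $f_0,\dots,f_m$ be at most $-\delta<0$ at $w\in\operatorname{conv}C$. Choose $\eta$ with $|\eta|\operatorname{diam}C<\delta$ such that no convex combination of the functions $f_i':=f_i+\langle\eta,\cdot-w\rangle$ has its gradient in $\Delta$. By the minimax theorem, $\sum_i\lambda_if_i'(x)$ has a saddle point $(\bar x,\bar\lambda)$ on the product of $\operatorname{conv}C$ and the unit simplex. Uniqueness of the minimizer gives $\bar x\in C$. Also $\max_if_i'(\bar x)\le-\delta$, so every $f_i(\bar x)$ is negative. □

**Remark 4.1** Let $C=\{X\in\mathbb R^{p\times k}\mid X^TX=I\}$ with $p>k$. Then $\mathcal H_X$ consists of the forms $\Xi\mapsto\operatorname{tr}(\Xi S\Xi^T)$ with $S$ symmetric. If $S$ has eigenvalues $s_i$, the form has the eigenvalues $s_i$, each $p-k$ times, and $(s_i+s_j)/2$ for $i<j$. So for $m\ge2$, duality for all Slater problems holds exactly when $m\le p-k$. For sufficiency, compare [16].

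## 5 A Converse of the S-Lemma

We first determine the largest $m$-fold spaces. Put
$$\varphi(n):=\frac{n(n-m+2)}{2m}.$$
Then $\varphi(0)=0$, $\varphi(m)=1$, $\varphi$ increases strictly on $[m,\infty)$, and $\varphi(n)-\varphi(n-m)=n-m+1$.

**Proposition 5.1** *Let $\mathcal H$ be an $m$-fold space of symmetric matrices of order $n$ containing $I$. Then $m\le n$ and $\dim\mathcal H\le\varphi(n)$. If $\dim\mathcal H=\varphi(n)$, then $n=rm$ for an integer $r$, and:*

*(i) each $v\ne0$ lies in the range $E_v$ of a unique orthogonal projection $P_v\in\mathcal H$ of rank $m$;*

*(ii) each $B\in\mathcal H$ is a multiple of the inner product on $E_v$, $Bv=0$ implies $BE_v=0$, and $\mathcal Hv=\mathbb Rv\oplus E_v^\perp$;*

*(iii) the rank $k$ of any $B\in\mathcal H$ is a multiple of $m$, and the members annihilating $\ker B$ form a space of dimension $\varphi(k)$;*

*(iv) the members vanishing on $E_v^\perp\times E_v^\perp$ form a space of dimension $n-m+1$;*

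*(v) if $r\ge2$, then in suitable coordinates $\mathcal H$ is the space of Hermitian forms on $\mathbb F^r$, where $\dim\mathbb F=m$, and $r=2$ if $\mathbb F=\mathbb O$.*

*Proof* Since $0\in\mathcal H$, we have $m\le n$. Let $Q\in\mathcal H$ be singular and positive semidefinite with least nullity $e\ge m$. Put $E:=\ker Q$ and $\mathcal H_E:=\{B\in\mathcal H\mid BE=0\}$, and fix $0\ne v\in E$.

*Step 1: one reduction.* For $B\in\mathcal H$ and small $s$, the $e$ eigenvalues of $Q+sB$ near zero coincide, by the minimality of $e$. Differentiating at $s=0$ shows that $B$ is a multiple of the inner product on $E$. If $Bv=0$, these eigenvalues are zero. Then $Q+sB\succeq0$ for small $s$ of both signs, so $BE=0$. Thus $B\mapsto Bv$ maps $\mathcal H$ into $\mathbb Rv\oplus E^\perp$ with kernel $\mathcal H_E$, and
$$\dim\mathcal H\le1+n-e+\dim\mathcal H_E.\tag{4}$$

*Step 2: if $e<n$, then $\mathcal H_E$ is $m$-fold on $E^\perp$.* Factor the determinant on $\mathcal H$ into powers $p_i^{e_i}$ of distinct irreducible polynomials. Let $p$ be the product of the $p_i$ with $e_i\ge m$, so that $p^m$ divides the determinant. For a dense set of $B$, the polynomial $t\mapsto\prod_ip_i(B-tI)$ has simple roots. Its least root then belongs to a factor with $e_i\ge m$. By continuity, $p(B-\lambda_{\min}(B)I)=0$ for all $B\in\mathcal H$.

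On $\mathcal H_E\times\mathbb R$, write $p(B+tI)=t^aq(B,t)$ with $q$ not divisible by $t$. Then $q^m$ divides $\det(B'+tI)$, where $B':=B|_{E^\perp}$. Let $B'$ be singular and positive semidefinite. The least eigenvalue $-t_\varepsilon$ of $B-\varepsilon Q$ is negative and tends to zero as $\varepsilon\downarrow0$. Hence $q(B-\varepsilon Q,t_\varepsilon)=0$, and so $q(B,0)=0$. Thus $t^m$ divides $\det(B'+tI)$, as required.

*Step 3: the bound.* If $e=n$, then $\dim\mathcal H=1\le\varphi(n)$. Otherwise, induction and (4) give
$$\dim\mathcal H\le1+n-e+\varphi(n-e)\le\varphi(n).$$
Assume equality from now on. Then $e=m$ and, inductively, $n=rm$. For every choice of $Q$ and $v$, we have $\mathcal Hv=\mathbb Rv\oplus E^\perp$, and $\mathcal H_E$ also attains the bound.

*Step 4: projections.* We prove (i) by induction on $r$, the case $r=1$ being trivial. Let $\Omega$ be the nonempty set of unit vectors in kernels of positive semidefinite members of nullity $m$.

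For small $B\in\mathcal H$, let $\Pi(B)$ project onto the least eigenspace of $Q+B$. The map $(B,u)\mapsto\Pi(B)u$ on $\mathcal H\times E$ has derivative $u-Q^\dagger Bv$ at $(0,v)$, where $Q^\dagger$ is the pseudoinverse. This derivative is surjective, so $\Omega$ is open in the sphere.

Let $v\in\Omega$, with kernel $E$ as above. By induction, $\mathcal H_E$ contains some $R\succeq0$ of rank $m$. The largest eigenvalue of $R$ has multiplicity at least $m$. So after scaling, $R$ is the orthogonal projection onto a subspace $F\perp E$. Apply Step 3 to $I-R$, and then induction to $\mathcal H_F$, whose identity is $I-R$. This yields $P_v$.

Conversely, the existence of $P_v$ implies $v\in\Omega$. Since the projections of rank $m$ form a compact set, $\Omega$ is closed. Hence it is the whole sphere. Steps 1 and 3 with $Q=I-P_v$ give (ii) and the uniqueness of $P_v$.

*Step 5: coordinates.* If $Bv=\beta v$, then $B-\beta P_v\in\mathcal H_{E_v}$ by (ii). By induction, $B=\sum_{i=1}^r\beta_iP_i$ with mutually orthogonal projections $P_i\in\mathcal H$ of rank $m$. So $\mathcal H$ is closed under squaring, and hence under $BB'+B'B$.

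Fix such projections, with ranges $E_i$. For $i\ne j$, regard $\mathcal A_{ij}:=P_i\mathcal HP_j$ as a space of maps $E_j\to E_i$. Taking products with the $P_i$ shows that $\mathcal H$ is the direct sum of the lines $\mathbb RP_i$ and the spaces $\{a+a^T\mid a\in\mathcal A_{ij}\}$, $i<j$. By (ii) applied to $(a+a^T)^2$, each $a$ is a multiple of an isometry. Thus $\dim\mathcal A_{ij}\le m$, and equality holds because $\varphi(n)=r+mr(r-1)/2$. This gives (iii) and (iv).

For distinct $i,j,k$, we have $\mathcal A_{ij}\mathcal A_{jk}\subset\mathcal A_{ik}$. Identify each $E_j$ with $E_1$ by an isometry in $\mathcal A_{1j}$. Then every $\mathcal A_{ij}$ contains the identity. If $r\ge3$, these spaces all coincide and are closed under composition.

Fix a unit vector $e_1\in E_1$, and define a product on $E_1$ by $(ae_1)\cdot u:=au$ for $a\in\mathcal A_{12}$. It has unit $e_1$ and satisfies $|u\cdot u'|=|u||u'|$. By Hurwitz's theorem [13], such an algebra is $\mathbb R,\mathbb C,\mathbb H$ or $\mathbb O$. The space $\mathcal A_{12}$ consists of its left multiplications. For $r\ge3$, closure under composition makes the algebra associative. This proves (v). □

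**Theorem 5.1** *Let $C\subset\mathbb R^N$ be closed, have affine hull $\mathbb R^N$, and satisfy $m$-HCQ, with $m\ge1$. Suppose that $C$ is an $n$-dimensional submanifold near a point $x_0\in C$ that is exposed in $\operatorname{cl}\operatorname{conv}C$. Then:*

*(i) $m\le n$ and $N\le n(n+m+2)/(2m)$.*

*(ii) If $n>m$ and $N$ equals this bound, then $n=rm$, where $m\in\{1,2,4\}$ or $(m,r)=(8,2)$. Moreover, some nonempty open subset of $C$ is an open subset of a standard manifold with $\dim\mathbb F=m$.*

*(iii) If, in addition, $C$ is a compact connected submanifold, then $C$ is a standard manifold.*

*Conversely, a standard manifold contained in $\mathbb R^N$ satisfies $m$-HCQ for $m=\dim\mathbb F$ and attains the bound.*

*Proof* *Step 1: the bound.* Let $x_0=0$ be exposed by a linear function $h_0\in V_+$. For some $\delta>0$, we have $h_0(y)\ge\delta|y|$ for all $y\in C$ with $|y|\ge1$. Replace $C$ by the closure of its image under $y\mapsto y/(1+h_0(y))$. The closure adds only points with $h_0=1$. The hypotheses are preserved, so we may assume that $C$ is compact.

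Let $x$ be a point of $C$ farthest from $p:=t\nabla h_0$. Then $x\to x_0$ as $t\to\infty$, and $2\langle p-x,y-x\rangle\ge|y-x|^2$ on $C$. So the set $U$ of Proposition 4.1 has points arbitrarily near $x_0$. Propositions 4.1 and 5.1 give $m\le n$ and $N-n=\dim\mathcal H_x\le\varphi(n)$, which is (i).

Assume from now on that equality holds and $n>m$. Then statements (i)–(v) of Proposition 5.1 hold for $\mathcal H_y$ at every $y\in U$. This gives the stated values of $m$ and $n$.

*Step 2: zero sets are manifolds.* Let $f\in V_+$ and $y\in Z(f)\cap U$. By Proposition 4.1 (i),
$$\{g\in V\mid |g|\le cf\text{ on }C\text{ for some }c\}=\{g\in V_y\mid\ker H_yf\subset\ker H_yg\}.$$
The left side does not depend on $y$. By Proposition 5.1 (iii), neither does the nullity $k$ of $H_yf$.

Let $0\ne v\in\ker H_yf$, and choose $g\in V_y$ with Hessian $I-P_v$. Since $E_v\subset\ker H_yf$, we have $0\le f\le cg$ on $C$ for some $c$. By Proposition 4.1 (iii), $Z(f)$ contains a curve through $y$ with velocity $v$.

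Locally, then, $Z(f)$ is a closed subset of the $k$-manifold (3), and it contains curves in every tangent direction through each of its points. Such a subset is open. Otherwise, in a chart, take a nearby point outside it and a nearest point inside it. A curve from the latter toward the former gives a contradiction.

Thus $Z(f)\cap U$ is a $k$-manifold with tangent spaces $\ker H_yf$. If $k>0$, Proposition 3.1 (ii) lets us apply (i) to $Z(f)$ in its affine hull. This gives
$$\dim V|_{Z(f)}\le1+k+\varphi(k).\tag{5}$$

*Step 3: an intersection property.* Fix $x\in U$, a witness $h$, a linear chart with $D^2h(x)=I$, and a unit vector $v_0$. Put $E:=E_{v_0}$ and $F:=E^\perp$. Let $f_0\in V_x$ have Hessian $P_{v_0}$.

For $(y,v)$ near $(x,v_0)$, let $g_{y,v}\in V_y$ have Hessian $I-P_v$ with respect to the inner product $D^2h(y)$. The 2-jet at $x$ determines a member of $V$, so the $g_{y,v}$ remain bounded as $(y,v)\to(x,v_0)$. By the uniqueness of $P_{v_0}$, they converge to $g_{x,v_0}$.

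Write $g=g_{y,v}$. In a fixed product of small balls of $E$ and $F$, the equation $Dg|_F=0$ defines a graph over the first ball, depending smoothly on $g$. The part of $Z(g)$ in this product lies in the graph and contains $y$. It is closed, and it is open by Step 2, so it is the whole graph. For $(y,v)=(x,v_0)$, the graph meets $Z(f_0)$ transversally at $x$. Hence
$$Z(g_{y,v})\cap Z(f_0)\ne\emptyset\qquad\text{for }(y,v)\text{ near }(x,v_0).\tag{6}$$

*Step 4: a chart in which these zero sets are flat.* Let $T$ be the space of $f\in V$ vanishing on $Z(f_0)$. By (5) with $k=n-m$, we have $\dim T\ge n+1$.

The gradient at $x$ of a member of $T$ lies in $E$. If it is zero, the Hessian vanishes on $F\times F$. By Propositions 4.1 (i) and 5.1 (iv), it follows that $\dim T=n+1$. Moreover, $T$ has a basis $f_0,f_1,\dots,f_n$ whose lowest Taylor terms form a basis of
$$\widehat T:=\{\langle\xi,u\rangle+\tfrac12B(u,u)\mid\xi\in E,\ B\in\mathcal H_x,\ B|_{F\times F}=0\}.$$

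Suppose that a member of $\widehat T$ has zero value and gradient at $v_0$. Then $Bv_0=-\xi\in E$ and $B(v_0,v_0)=0$. Proposition 5.1 (ii) gives $Bv_0=0$ and $BE=0$, so $\xi=0$ and $B=0$. The lowest Taylor terms therefore have independent 1-jets at $v_0$.

By rescaling, $f_0,\dots,f_n$ have independent 1-jets, and $f_0>0$, throughout an open set
$$O:=\{\varepsilon u\mid0<\varepsilon<\varepsilon_0,\ |u-v_0|<\varepsilon_0\}.$$
So $w_i:=f_i/f_0$ are local coordinates on $O$. In them, the space $\widetilde V:=\{f/f_0\mid f\in V\}$ contains all affine functions.

Take $\varepsilon_0$ small, $y\in O$, $v$ near $v_0$, and $L:=Z(g_{y,v})$. By (5), $\dim V|_L\le m+2$. By (6), all members of $T$ vanish at a point of $L$, so $\dim T|_L\le m+1$. Hence, near $y$, the $m$-manifold $L$ is an open piece of an affine $m$-plane in the coordinates $w$. On this piece, $\widetilde V$ has dimension at most one modulo affine functions.

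Let subscripts denote directional derivatives in the coordinates $w$. We obtain
$$\phi_{vvv}\psi_{vv}=\psi_{vvv}\phi_{vv}\qquad(\phi,\psi\in\widetilde V).\tag{7}$$
At each point this holds for an open set of vectors $v$. Being polynomial in $v$, it holds for all $v$.

*Step 5: solving (7).* Work near a point $y\in O$. The Hessians of $\widetilde V$ at $y$ form $\mathcal H_y$. So we can choose $\psi\in\widetilde V$ with positive definite Hessian and $\chi\in\widetilde V$ with nonproportional Hessian. Since $n\ge2$, $\psi_{vv}$ is an irreducible real polynomial in $v$. By (7) with $\phi=\chi$, it divides $\psi_{vvv}$. Hence there is a smooth 1-form $\theta$ such that every $\phi\in\widetilde V$ satisfies
$$\phi_{vvv}=3\theta(v)\phi_{vv},\qquad\phi_{vvs}=\theta(s)\phi_{vv}+2\theta(v)\phi_{vs}.$$
The second equation is the polarization of the first.

Differentiate the first equation along $s$ and the second along $v$, and subtract. With $R(s,v):=\partial_s\theta(v)-\theta(s)\theta(v)$, the result is
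$$\big(3R(s,v)-R(v,s)\big)\phi_{vv}=2R(v,v)\phi_{vs}.$$
If $R(v,v)\neq0$, then $v$ is an eigenvector of $D^2\chi$ relative to $D^2\psi$. Such vectors are nowhere dense. So $R$ is antisymmetric, and taking $\phi=\psi$ gives $R=0$.

It follows that locally $\theta=-d\log a$, where $a$ is a positive affine function of $w$. Then $(a\phi)_{vvv}=0$, so $a\widetilde V$ consists of polynomials of degree at most two. Translate $w$ so that $w(y)=0$, and put $z:=w/a(w)$. The space $\widetilde V/a$ consists of polynomials in $z$ of degree at most two and contains all affine ones. Their quadratic parts form $\mathcal H_y$.

By Proposition 5.1 (v), after a linear change of $z$,
$$V=\{\rho\cdot q(z)\mid q\in\mathcal Q\}\quad\text{on }C\text{ near }y,\tag{8}$$
with $\rho:=f_0a>0$. Thus $C$ coincides near $y$ with a standard manifold. This proves (ii).

*Step 6: the global statement.* Two standard manifolds sharing a nonempty open subset are equal, since they are compact, connected and analytic. As $v_0$ varies, the sets $O$ cover a punctured ball around $x$, and a punctured ball is connected. So a neighborhood of $x$ lies in one standard manifold. Hence each component $U_0$ of $U$ is an open subset of a standard manifold $W$.

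Let $C$ be a compact connected submanifold. It suffices to show that every $x\in\operatorname{cl}U_0$ is elliptic. For then $C=U_0$ is compact and open in $W$, so $C=W$.

By homogeneity, $W$ has a chart $z$ centered at $x$ in which $V$ has the form (8). Write $f^q\in V$ for the function corresponding to $q$. Let $\zeta$ be the coordinate of a point of $U_0$ in this chart, and let $B\succeq0$ be a Hermitian form. By Proposition 4.1 (i), $f^q\in V_+$ for $q=B(z-\zeta,z-\zeta)$. By a limit, this also holds for $\zeta=0$.

Let $h:=f^q$ with $q=|z|^2$. The manifolds $C$ and $W$ share open sets accumulating at $x$, so they have second-order contact there. Hence $H_xh\succ0$.

Let $x'\in Z(h)$. Every Hermitian form is bounded in absolute value by a multiple of $|z|^2$, so its function $f^q$ vanishes at $x'$. Therefore $f^q(x')=\alpha q(0)+Dq(0)v$ for all $q\in\mathcal Q$, with some $\alpha$ and $v$. For $\zeta\neq0$ as above, put $\eta:=\alpha\zeta-2v$. Then
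$$\langle B\zeta,\eta\rangle\ge0\quad\text{for all Hermitian }B\succeq0.$$

Let $\eta'$ be the component of $\eta$ in $E_\zeta^\perp$. For $\varepsilon>0$, Proposition 5.1 (ii) gives $B$ with $B\zeta=\varepsilon\zeta-\eta'$, and this $B$ is positive definite on $E_\zeta$. Adding a large multiple of $I-P_\zeta$ makes $B\succeq0$ without changing $B\zeta$. Letting $\varepsilon\downarrow0$ gives $\eta'=0$, so $v\in E_\zeta$.

If $v\ne0$, then $\zeta\in E_v$ for an open set of $\zeta$, which is impossible because $m<n$. So $v=0$ and $x'=x$. Thus $x$ is elliptic, and (iii) follows.

*Step 7: the converse.* We use the known rank argument; see [8]. Let $f_0,\dots,f_m$ be negative at $w\in\operatorname{conv}\mathbb{FP}^r$. Minimize $f_0$ over the slice of this hull given by $f_i=f_i(w)$, $i\ge1$. An extreme minimizer lies in a face of dimension at most $m$. That face must be a point, so the minimizer lies in $\mathbb{FP}^r$. Hence $m$-HCQ holds. It passes to projective images contained in $\mathbb R^N$, since the denominator has constant sign on the connected set $\mathbb{FP}^r$. □

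**Corollary 5.1** *Let $\mathcal F$ be a finite-dimensional space of smooth functions on $\mathbb R^n$ that contains the affine functions and is spanned by its nonnegative members. Suppose that every strictly feasible problem with objective and $m$ inequality constraints from $\mathcal F$ has a Lagrange multiplier. For $m\ge2$, surrogate multipliers suffice. Then*
$$\dim\mathcal F\le\frac{(n+2)(n+m)}{2m}.$$
*If $n>m$ and equality holds, then on some open set $\mathcal F=\{\rho\cdot q(z)\mid q\in\mathcal Q\}$, with smooth coordinates $z\in\mathbb F^r$, $\dim\mathbb F=m$, and a positive function $\rho$.*

*Proof* The set $C$ associated with $\mathcal F$ is a closed smooth graph over $\mathbb R^n$. Since $V_+$ spans $V$, its closed convex hull contains no line, and so has an exposed point [14, Section 18]. The exposing function has compact sublevel sets on the hull, so this point belongs to $C$. Apply Theorems 3.1 and 5.1. □

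## 6 Comparisons with Earlier Results

A compact set has the *two-piece property* iff its intersection with every closed half-space is connected. Each planar image of such a set contains the boundary of its convex hull, so $1$-HCQ holds. Two concentric spheres show that the converse fails.

For compact manifolds with this property, the bound $N\le n(n+3)/2$ is due to Kuiper [11], and its equality case for general $n\ge2$ to Little and Pohl [12]. Tight immersions of highly connected manifolds, corresponding to $n=2m$, are treated in [17, 18]. Convex bodies with modular face lattices are compared with Hermitian cones, up to face-preserving homeomorphism, in [19]. Theorem 5.1 treats all $m$ and $n$, and it assumes neither tightness nor a face lattice structure. We know of no earlier version of it for general $m$, or of Theorem 4.1.

Several ideas come from that literature. The proof of Proposition 4.1 (i) adapts Kuiper's argument. The constancy of $\mu$ along its eigenspace follows the proof that taut submanifolds are Dupin [20], and Step 2 of Theorem 5.1 parallels Ozawa's theorem [21]. The covering argument in Theorem 4.1 is modeled on Hadamard's ovaloid theorem; see [22] for a related local-to-global result.

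The main restrictions cannot be dropped.

- **Smoothness.** The $m$-skeleton of an $N$-simplex satisfies $m$-HCQ by the argument of Step 7, although $N$ is arbitrary.
- **The condition $n>m$.** Every smooth boundary of a convex body in $\mathbb R^{n+1}$ satisfies $n$-HCQ and attains the bound.
- **The condition $m\ge2$ in Theorem 4.1.** A nonplanar smooth simple closed curve on the 2-sphere satisfies $1$-SOCQ. It fails $1$-HCQ by Theorem 5.1 (i).

Theorem 3.1 does not conflict with the example in [1] where S-CCCQ holds but Lagrange multipliers fail to exist. That example concerns a single system without a Slater point, whereas the theorem concerns all Slater problems of a linear class.

## 7 Conclusion

Table 1 lists the necessary and sufficient qualifications for surrogate duality with affine data.

| ground set | problems | qualification |
|---|---|---|
| closed convex | one system, all objectives | S-CCCQ [1] |
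| arbitrary, $N\ge2$ | all Slater problems, $m\ge2$ | $m$-HCQ |
| compact connected submanifold, all points elliptic | all Slater problems, $m\ge2$ | $m$-SOCQ |

**Table 1**

Under the hypotheses of Theorem 5.1, the real, complex and quaternionic Hermitian quadratic functions form classes of the largest possible dimension with strong duality for one, two and four constraints. The same is true of the octonionic ones for eight constraints in sixteen variables. When $n>m$ and the bound is not attained, as for $m=3$, the exact largest dimension is not determined here.
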